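\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\title[On Wasserstein distances for rotations]{On Wasserstein distances for
rotations of random vectors via a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the lower bound of Hamm and Korzeniowski for the
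quadratic Wasserstein distance between two rotations of a random vector in
$\R^2$. With the plane viewed as $\CC$, the bound is the Cauchy--Schwarz
inequality applied once to $U^2-V^2=(U-V)(U+V)$. The proof uses neither the
Dowson--Landau--Gelbrich theorem nor any matrix computation, and it treats
degenerate distributions together with all others. We also verify equality for
elliptically contoured distributions, improve the constants comparing the bound
with the rotation angle, and recover the upper bounds for compositions of affine
maps.
\end{abstract}

\maketitle

\section{Introduction}

Optimal transport is a common way to compare images and other data that can be
recorded as probability measures. In manifold learning, one computes the
Wasserstein distances within a family of such measures and tries to recover from
them the few parameters that generate the family. The basic test cases are the
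translates, dilates, and rotated copies of one measure \cite{wassmap,negrini}.
Rotations are the least tractable of the three, because the distance between two
rotated copies has no known closed form in general.

Hamm and Korzeniowski \cite{HK} bounded this distance from below in the plane.
Their main result, \cite[Theorem 2.10]{HK}, involves only the angle and the
moments of order at most two, and is an equality for Gaussian and other
elliptically contoured distributions. Its proof has two stages. A general theorem
\cite{dowson,gelbrich} first bounds the Wasserstein distance by the Bures distance
between covariance matrices. That distance is then evaluated by computing the
square root of a product of two rotated covariance matrices.

Here we replace both stages by one scalar inequality. Rotating a complex random
variable $Z$ by $\theta$ preserves $\E|Z|^2$ and multiplies $\E[Z^2]$ by
$e^{2i\theta}$. For any coupling $(U,V)$ of two rotated copies, we therefore know
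both the sum of $\E|U-V|^2$ and $\E|U+V|^2$ and, by Cauchy--Schwarz, a lower bound
for their product. This confines $\E|U-V|^2$ to an interval, whose left endpoint
gives exactly the bound of \cite{HK}. The right endpoint gives the upper bound
used there for compositions of affine maps.

\subsection{Notation and definitions}

All random vectors have finite second moment, and $U\sim X$ means that $U$ and $X$
have the same law. A \textit{coupling} of $X$ and $Y$ is a pair $X'\sim X$,
$Y'\sim Y$ on one probability space, and its \textit{cost} is $\E|X'-Y'|^2$. The
infimum of the cost over all couplings is $W_2(X,Y)^2$.

We identify $X=(X_1,X_2)\in\R^2$ with $X_1+iX_2\in\CC$, so that the rotation
$R_\theta$ is multiplication by $e^{i\theta}$. Put
\[
m=\E[X],\quad Z=X-m,\quad a=\Var[X_1],\quad b=\Var[X_2],\quad c=\Cov(X_1,X_2),
\]
and
\[
s=\E|Z|^2=a+b,\qquad p=\E[Z^2]=a-b+2ic.
\]
Clearly $|p|\leq s$. In signal processing, $s$ and $p$ are known as the variance
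and the \textit{pseudo-variance} of $X$ (see \cite{neeser}).

\subsection{Earlier lower bounds for the Wasserstein distance}\label{SEC:Earlier}

The results in this subsection are recalled for comparison and credit only. None
of them is used in our proofs. The starting point of \cite{HK} is the following
theorem of Dowson and Landau, Olkin and Pukelsheim, and Gelbrich.

\begin{theorem}[\cite{dowson,gelbrich,olkin}]\label{THM:Gelbrich}
If $X,Y\in\R^n$ have means $m_X,m_Y$ and covariance matrices $\Sigma_X,\Sigma_Y$,
then
\[
W_2(X,Y)^2\geq|m_X-m_Y|^2
+\tr\bigl[\Sigma_X+\Sigma_Y-2(\Sigma_X^{1/2}\Sigma_Y\Sigma_X^{1/2})^{1/2}\bigr].
\]
\end{theorem}

This theorem has several streamlined proofs. Bhatia, Jain, and Lim
\cite[Sections 2 and 3]{bhatia} use positive block matrices and the matrix
geometric mean. Cuesta-Albertos, Matr\'an-Bea, and Tuero-D\'iaz \cite{cuesta}
compare the two vectors one coordinate at a time, in an eigenbasis of the positive
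solution $T$ of $T\Sigma_XT=\Sigma_Y$; see also \cite[Section 4]{chen}. With any
of these, the trace must still be evaluated for rotations. In \cite{HK} this is
done by multiplying out the two covariance matrices, reducing the resulting
trigonometric expressions, and applying Levinger's formula \cite{levinger} for the
square root of a $2\times2$ matrix.

The device we use instead, Cauchy--Schwarz applied to a factored difference of
squares, is classical: it is how total variation is bounded by Hellinger distance
in Le Cam's inequality \cite[Lemma 2.3]{tsybakov}. The closest relative of our
inequality \eqref{EQN:Key} is the matrix version of that bound, due to Fuchs and
van de Graaf \cite{fuchs}. For positive semidefinite $\rho,\sigma$ of trace one it
reads
\[
\tfrac14\|\rho-\sigma\|_1^2+\bigl(\tr[(\rho^{1/2}\sigma\rho^{1/2})^{1/2}]\bigr)^2\leq1,
\]
where $\|\cdot\|_1$ is the trace norm. Tan, Lim, and Renner
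\cite[Supplemental Section F]{tan} observed, from explicit formulas for the two
terms, that equality holds for $2\times2$ matrices with the same eigenvalues. This
explains why the device loses nothing for planar rotations. What is new here, to
our knowledge, is its direct application to a complex-valued coupling, which makes
both Theorem \ref{THM:Gelbrich} and the evaluation of the trace unnecessary.

\section{Wasserstein distances between transformations of a planar random vector}

We begin with the bound for rotations and its equality case. We then illustrate
the bound, and finally combine rotations with translations and dilations.

\subsection{Rotations}

Fix angles $\theta,\varphi$ and let $\delta=\theta-\varphi$. Since
$|p|^2=(a-b)^2+4c^2$ and $s^2-|p|^2=4(ab-c^2)$, the square root that occurs in
\cite{HK} is
\begin{equation}\label{EQN:r}
r:=\sqrt{((a-b)^2+4c^2)\cos^2\delta+4(ab-c^2)}=\sqrt{s^2-|p|^2\sin^2\delta}.
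\end{equation}
Define
\[
g_\pm(X,\theta,\varphi)=2|m|^2(1-\cos\delta)+2(a+b)\pm2r.
\]
The first inequality below is \cite[Theorem 2.10]{HK}.

\begin{theorem}\label{THM:Rotation}
For every random vector $X\in\R^2$ and all angles $\theta,\varphi$,
\[
g_-(X,\theta,\varphi)\leq W_2(R_\theta X,R_\varphi X)^2\leq g_+(X,\theta,\varphi).
\]
\end{theorem}

\begin{proof}
Every coupling of $R_\theta X$ and $R_\varphi X$ has the form
$(e^{i\theta}m+U,\,e^{i\varphi}m+V)$ with $U\sim e^{i\theta}Z$ and
$V\sim e^{i\varphi}Z$. Let $t=\re\E[U\overline V]$, so that
$\E|U\pm V|^2=2(s\pm t)$. As $U-V$ has mean zero, the cost of the coupling is
\begin{equation}\label{EQN:Cost}
|e^{i\theta}m-e^{i\varphi}m|^2+\E|U-V|^2=2|m|^2(1-\cos\delta)+2s-2t.
\end{equation}
Now $\E[(U-V)(U+V)]=\E[U^2]-\E[V^2]=(e^{2i\theta}-e^{2i\varphi})p$ has modulus
$2|p||\sin\delta|$. By Cauchy--Schwarz,
\begin{equation}\label{EQN:Key}
4|p|^2\sin^2\delta\leq\E|U-V|^2\;\E|U+V|^2=4(s^2-t^2).
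\end{equation}
By \eqref{EQN:r} this says $|t|\leq r$, so every cost lies between $g_-$ and $g_+$.
\end{proof}

\begin{remark}\label{REM:Covariance}
The formula printed in \cite[Theorem 2.10]{HK} has $\E[X_1X_2]$ where we have
$c=\Cov(X_1,X_2)$. It is derived there after replacing $X_j$ by $X_j-\E[X_j]$, so
the covariance is what is meant and proved. The uncentered reading would be false.
For a Gaussian $X$ with mean $(1,1)$ and identity covariance, $R_{\pi/2}X$ has the
law of $X-(2,0)$, so the squared distance is $4$, whereas the uncentered formula
gives $8$. We read the later statements of \cite{HK} in the same way.
\end{remark}

For equality, \cite{HK} refers to Gelbrich \cite{gelbrich}. By \eqref{EQN:Cost},
it is enough to exhibit a coupling with $t=r$. The one below is the planar form of
the Procrustes construction in \cite[Theorem 1]{bhatia}. Call $X$
\textit{elliptically contoured} if $X\sim m+A\xi$, where $A$ is a real-linear map
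of the plane and $\xi$ has a rotation-invariant law with $\E|\xi|^2=1$. This
includes all Gaussians, degenerate or not, and all densities of the form
$h(\langle x-m,M^{-1}(x-m)\rangle)$ with $M$ positive definite.

\begin{proposition}\label{PROP:Equality}
If $X$ is elliptically contoured, then
$W_2(R_\theta X,R_\varphi X)^2=g_-(X,\theta,\varphi)$ for all $\theta,\varphi$.
\end{proposition}

\begin{proof}
Write $Az=uz+v\bar z$ with $u,v\in\CC$. Rotation invariance gives $\E[\xi^2]=0$,
whence $s=|u|^2+|v|^2$ and $p=2uv$. The number
$w=|u|^2e^{i\delta}+|v|^2e^{-i\delta}$ satisfies
$|w|^2=s^2-4|uv|^2\sin^2\delta=r^2$, so $\omega w=r$ for some $\omega$ with
$|\omega|=1$. Since $\omega\xi\sim\xi$, we may take $U=e^{i\theta}A(\omega\xi)$
and $V=e^{i\varphi}A\xi$. Then
\[
t=\re\bigl[e^{i\delta}(|u|^2\omega+|v|^2\overline\omega)\bigr]=\re(\omega w)=r.
\qedhere
\]
\end{proof}

Every mean and covariance matrix belongs to some Gaussian, so $g_-$ is the best
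lower bound that depends only on these moments and the angles.

\subsection{Illustrating the lower bound}

The second expression for $r$ in \eqref{EQN:r} also shortens the comparison of the
bound with the angle.

\begin{corollary}\label{COR:Angle}
If $s>0$ and $|\delta|\leq\frac\pi2$, then
\[
\left(\frac{8|m|^2}{\pi^2}+\frac{4|p|^2}{\pi^2s}\right)\delta^2
\leq g_-(X,\theta,\varphi)\leq\left(|m|^2+\frac{|p|^2}{s}\right)\delta^2.
\]
\end{corollary}

\begin{proof}
By \eqref{EQN:r}, $s-r=|p|^2\sin^2\delta/(s+r)$ and $s\cos\delta\leq r\leq s$.
Hence
\[
\frac{|p|^2}{s}\sin^2\delta\leq2(s-r)\leq\frac{|p|^2}{s}\cdot2(1-\cos\delta).
\]
Concavity of the sine on $[0,\frac\pi2]$ gives $\sin^2\delta\geq4\delta^2/\pi^2$
and shows that $2(1-\cos\delta)=4\sin^2\frac\delta2$ lies between
$8\delta^2/\pi^2$ and $\delta^2$. Substitute these estimates into
$g_-=2|m|^2(1-\cos\delta)+2(s-r)$.
\end{proof}

This implies \cite[Theorem 2.11]{HK}, which has $(4+\pi^2)s$ in place of $\pi^2s$
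on the left, and $\sqrt{ab-c^2}\leq s/2$ in place of $s$ on the right.

When $m=p=0$, the bound $g_-$ vanishes. The factorization can still give
information in this case if the modulus is kept inside the expectation.

\begin{example}\label{EX:Square}
Let $X$ be uniform on $[-\frac12,\frac12]^2$, a case studied numerically in
\cite[Example 2.14]{HK}. Here $m=p=0$ and $s=\frac16$. For any coupling $(U,V)$ of
$R_\theta X$ and $R_\varphi X$,
\[
\bigl(\E|U^2-V^2|\bigr)^2\leq\E|U-V|^2\;\E|U+V|^2\leq4s\,\E|U-V|^2.
\]
The map $f(\rho e^{i\psi})=\rho e^{2i\psi}$, $\rho\geq0$, preserves radii and
doubles angles, so it is $2$-Lipschitz. Therefore
\[
\E|U^2-V^2|\geq\tfrac12\bigl|\E f(U^2)-\E f(V^2)\bigr|=|\E f(X^2)|\,|\sin2\delta|.
\]
Using polar coordinates and $\cos4\psi=8\cos^4\psi-8\cos^2\psi+1$, we find
\[
\E f(X^2)=\frac18\int_0^{\pi/4}\frac{\cos4\psi}{\cos^4\psi}\,d\psi=\frac\pi4-\frac56.
\]
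Consequently,
\[
W_2(R_\theta X,R_\varphi X)\geq\sqrt{\frac32}\left(\frac56-\frac\pi4\right)|\sin2\delta|,
\]
which is positive whenever the two rotated squares differ.
\end{example}

\subsection{Compositions with translations and dilations}

For $\alpha,\lambda\in\R^2$, let $T_\alpha x=x+\alpha$ and
$S_\lambda x=(\lambda_1x_1,\lambda_2x_2)$. The next statement is
\cite[Theorems 2.17 and 2.18]{HK}. We follow the argument given there, with
Theorem \ref{THM:Rotation} replacing the upper bound of Dowson and Landau.

\begin{corollary}\label{COR:Composition}
For every random vector $X\in\R^2$,
\[
W_2(T_\alpha R_\theta S_\lambda X,X)\leq|\alpha|
+\Bigl(\sum_{j=1}^2(\lambda_j-1)^2\E[X_j^2]\Bigr)^{1/2}
+g_+(S_\lambda X,\theta,0)^{1/2}.
\]
If the lower bound of Theorem \ref{THM:Rotation} is attained for $S_\lambda X$ and
the angles $\theta,0$, then $g_+$ may be replaced by $g_-$.
\end{corollary}

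\begin{proof}
Apply the triangle inequality for $W_2$ \cite[Theorem 7.3]{villani} along the
chain $T_\alpha R_\theta S_\lambda X$, $R_\theta S_\lambda X$, $S_\lambda X$, $X$.
The first and last consecutive pairs are themselves couplings, with costs
$|\alpha|^2$ and $\sum_j(\lambda_j-1)^2\E[X_j^2]$. For the middle pair, use
Theorem \ref{THM:Rotation} or the assumed equality.
\end{proof}

\section{Conclusion}

We have derived the lower bound of \cite{HK} for planar rotations, together with
the companion upper bound, from one application of the Cauchy--Schwarz inequality.
Example \ref{EX:Square} shows that the same factorization can detect rotations
that leave the mean and covariance unchanged. We leave two questions open.
\begin{itemize}
\item How close to the true distance can the method of Example \ref{EX:Square}
come when the Lipschitz map $f$ is chosen optimally?
\item Is there a comparably direct route to the sharp moment bound for rotations
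of $\R^3$?
\end{itemize}

\end{document}
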